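\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bo}{\mathbf o}
\newcommand{\ff}{\mathbf f}
\newcommand{\calB}{\mathcal B}
\newcommand{\nnz}{{\rm nnz}}
\newcommand{\sr}{{\rm sr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Deterministic Tensor Sparsification\\ beyond the Spectral Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether randomness is needed to sketch a tensor by a sparse one. Fix $k\ge3$. For a $k$th order $d\times\cdots\times d$ tensor of stable rank at most $r_s$, and a relative error $\eps$ in spectral norm, put $K=r_s^{1/2}/\eps$. Random sampling keeps about $d^{k/2}K$ entries when $K\le d^{k/2-1}$. A sketch whose accuracy is certified by flattening may need $d^{k/2}K^2$. We give a deterministic polynomial time algorithm that keeps $d^{k/2}K^{1+O(\log K/\log d)}$ entries, up to a logarithmic factor, provided that $K\le d^c$ for a small constant $c=c(k)$. In the worst case this is optimal up to a logarithmic factor when $K\le\exp(\sqrt{\log d})$, and up to a further factor $K^{o(1)}$ when $K=d^{o(1)}$. As an application, for small $\kappa>0$ we construct $k$-partite hypergraphs, with repeated edges allowed, that have $n$ vertices in each part, at least $n^{k/2+\kappa}$ edges and second eigenvalue $n^{O(\kappa^2)}$.
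\end{abstract}

\section{Introduction}

A large data tensor is cheaper to store and to multiply once it is replaced by a sparse one. For matrices this idea goes back to \cite{AM}. For a $k$th order tensor $\bA\in\RR^{d\times\cdots\times d}$, the task is to find $\widehat\bA$ with $\|\widehat\bA-\bA\|\le\eps\|\bA\|$ in tensor spectral norm and with a small number $\nnz(\widehat\bA)$ of nonzero entries. The cost depends on $\eps$ and on the stable rank $\sr(\bA)=\|\bA\|_{\rm F}^2/\|\bA\|^2$ through
$$K=\sr(\bA)^{1/2}/\eps .$$
\cite{NDT} showed that random sampling achieves
\begin{equation}\label{eq:ndt}
\nnz(\widehat\bA)=\tilde O(d^{k/2}K^2),
\end{equation}
where $\tilde O$ hides powers of $\log d$. \cite{XY} improved this to
\begin{equation}\label{eq:xy}
\nnz(\widehat\bA)=\tilde O\big(\max\{d^{k/2}K,\ dK^2\}\big).
\end{equation}
The underlying concentration inequalities have since been sharpened. See, e.g., \cite{LP} and \cite{ZZ}.

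These guarantees hold with high probability, and there is no evident way to check a given sample, since the tensor spectral norm is NP-hard to compute \citep{HL}. For matrices, randomness can be removed altogether \citep{Z}. Applying that algorithm to a square flattening gives \eqref{eq:ndt} deterministically when $k$ is even. We know of no published deterministic method that does better for general tensors.

There is a reason for this. Flattenings, like many other spectral bounds, are multiplicative under Kronecker products. No multiplicative bound can certify an improvement on \eqref{eq:ndt}, even for the constant tensor (Proposition~\ref{prop:lower}). We call this the spectral barrier. The gain of \eqref{eq:xy} over \eqref{eq:ndt} lies entirely beyond it.

We show that this gain can nevertheless be obtained deterministically, at low stable rank and moderate accuracy. For each fixed $k\ge3$ we give a deterministic polynomial time algorithm which, for every cubic tensor and every $K\le d^{c(k)}$, returns a sketch with error at most $\|\bA\|_{\rm F}/K$ and
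\begin{equation}\label{eq:new}
\nnz(\widehat\bA)=\tilde O\big(d^{k/2}K^{1+O(\log K/\log d)}\big).
\end{equation}
When $K\le\exp(\sqrt{\log d})$ this is \eqref{eq:xy}. When $K=d^\kappa$ with $\kappa$ small, the exponent of $d$ is $k/2+\kappa+O(\kappa^2)$. The barrier is at $k/2+2\kappa$, and no method can go below $k/2+\kappa$.

We place the sketch on a fixed sparse hypergraph, and treat two kinds of test vectors by unrelated arguments. For concentrated vectors we ignore signs and count edges, using a point--line incidence theorem over prime fields and a girth argument. For spread vectors we choose the retained entries so that a polynomial of bounded degree certifies cancellation. The incidence theorem is the step that does not survive Kronecker products. Sum--product estimates were used to pass spectral bounds by \cite{B} for extractors and by \cite{BDFKK} for restricted isometries, and we follow them in this respect.

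To illustrate the method, we construct sparse hypergraphs whose second eigenvalue, in the sense of \cite{FW}, is close to that of random ones.

Our results have limits. The constant $c(k)$ is very small and the running time is a large polynomial. We treat cubic tensors only. We do not derandomize the high accuracy regime of \eqref{eq:xy}, where $dK^2$ dominates.

Section~\ref{sec:spa} presents the algorithm and its guarantee, and Section~\ref{sec:exp} gives the application. The proofs are in Section~\ref{sec:proof}, with two technical lemmas left to the Appendix.

\section{Deterministic Tensor Sparsification}\label{sec:spa}

Write $\bX(u_1,\ldots,u_k)=\langle\bX,u_1\otimes\cdots\otimes u_k\rangle$. The spectral norm $\|\bX\|$ is the maximum of this form over unit vectors. We use $\odot$ for the entrywise product and $\times_j$ for multiplication by a matrix along mode $j$. In $\RR^n$ we put
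$$\bo=n^{-1/2}(1,\ldots,1),\qquad \mu(u)=n^{-1/2}\|u\|_1\le\|u\| .$$
Running times count arithmetic operations, and singular value decomposition is treated as a polynomial time primitive.

The algorithm uses three combinatorial objects. The \emph{base hypergraph} $\calB$, for an odd prime $p$, has three parts, each a copy of $\FF_p^2$. Its edges are the triples $e=(x,y,z)\in\FF_p^3$, with vertices
\begin{equation}\label{eq:base}
b_1(e)=(x,z),\quad b_2(e)=(y,\ z-xy),\quad b_3(e)=(x+y,\ z-xy-2x^2).
\end{equation}

The \emph{host}, supplied by Theorem~\ref{thm:host} below, is a union of $L^2$ copies of $\calB$. Each of its three parts is a copy of a set $V$ of size $n=Lp^2$. An edge $f$ has vertices $w_1(f),w_2(f),w_3(f)$, and every vertex lies in $Lp$ edges. A few edges are marked \emph{bad} and the rest are \emph{good}.

A \emph{chain} is a sequence $\ff=(f_1,\ldots,f_{k-2})$ of host edges with $w_3(f_i)=w_1(f_{i+1})$. It is good if all its edges are good. Its \emph{position} is
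$$\big(w_1(f_1),\ w_2(f_1),\ldots,w_2(f_{k-2}),\ w_3(f_{k-2})\big)\in V^k .$$
We write $X(\ff)$ for the entry of a tensor $\bX$ at this position, and $\mathbf e_\ff$ for the corresponding basis tensor. The number of chains is $n(Lp)^{k-2}=\gamma n^{k/2}$, where $\gamma=L^{(k-2)/2}$.

For each $s\in V$, number the $(Lp)^{k-3}$ continuations $(f_2,\ldots,f_{k-2})$ of an edge with third vertex $s$. A \emph{class} consists of the chains whose first edge lies in a given copy of $\calB$ and whose continuation has a given number. The classes partition the chains, and each is indexed by $\FF_p^3$.

\begin{algorithm}[ht]
\caption{Deterministic Tensor Sparsification}\label{alg}
Input: $\bA\in\RR^{d\times\cdots\times d}$, scaled so that $\|\bA\|_{\rm F}=1$, and $K\ge1$.
\begin{enumerate}
\item \emph{Host.} Let $L$ be the least prime $\ge(K\log d)^{20k}$ and $p$ the least prime $\ge(2d/L)^{1/2}$. Build the host of Theorem~\ref{thm:host}. With $\Lambda$ as defined there, put $1/\tau=2^{k+4}K(2\Lambda)^{k-2}$.
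\item \emph{Truncate.} Let $R=\lceil16k^2K^2\rceil$, and let $\bU_j\in\RR^{d\times R}$ hold the leading left singular vectors of the $j$th matricization of $\bA$. Put $\bA_0=\bA\times_1\bU_1\bU_1^\top\cdots\times_k\bU_k\bU_k^\top$.
\item \emph{Split.} Let $\ell_{ji}$ be the squared norm of row $i$ of $\bU_j$, and $m_{ji}=1+\lfloor d\ell_{ji}/R\rfloor$. Let $\bQ_j\in\RR^{n\times d}$ have columns with disjoint supports, the $i$th having $m_{ji}$ nonzero entries equal to $m_{ji}^{-1/2}$. Put $\widetilde\bA=\bA_0\times_1\bQ_1\cdots\times_k\bQ_k$.
\item \emph{Round.} Put $\theta(\ff)=n^{k/2}\widetilde A(\ff)/(\gamma\tau)$. In each class, use Lemma~\ref{lem:round} to round the numbers $\theta(\ff)\mathbf 1\{\ff\text{ is good}\}$ to $\xi(\ff)\in\{0,\pm1\}$. Put $\Xi=\sum_\ff\xi(\ff)\mathbf e_\ff$.
\end{enumerate}
Output: $\widehat\bA=\tau\,\Xi\times_1\bQ_1^\top\cdots\times_k\bQ_k^\top$.
\end{algorithm}

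Algorithm~\ref{alg} gives the details. Step 2 is a truncated higher order singular value decomposition. Step 3 is the usual splitting of coordinates with large leverage scores, which removes unusually large entries. Because of the truncation, the support of $\widehat\bA$ need not lie inside that of $\bA$. When $d$ is below a constant $d_0(k)$ we simply return $\bA$.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there are constants $c,C>0$, depending on $k$ only, with the following property. For every $d\ge2$, every $k$th order tensor $\bA\in\RR^{d\times\cdots\times d}$ and every $1\le K\le d^c$, Algorithm~\ref{alg} runs in deterministic time $d^{O(k)}$, and its output satisfies
$$\|\widehat\bA-\bA\|\le\frac{\|\bA\|_{\rm F}}K,\qquad
\nnz(\widehat\bA)\le C\,d^{k/2}K^{1+C\log K/\log d}\log^{2k}d .$$
\end{theorem}

Given a bound $\sr(\bA)\le r_s$ with $r_s^{1/2}/\eps\le d^c$, the choice $K=r_s^{1/2}/\eps$ yields relative error $\eps$. The following elementary facts show how close the theorem is to optimal, and locate the barrier. Here $\bX\boxtimes\bX$ is the Kronecker square of $\bX$, a $k$th order tensor of side $d^2$.

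\begin{proposition}\label{prop:lower}
Let all entries of $\bA$ equal $d^{-k/2}$, and let $2\le K\le d^{k/4}$.
\begin{enumerate}
\item[(i)] If $\|\bB-\bA\|\le1/K$, then $\nnz(\bB)\ge d^{k/2}K/4$.
\item[(ii)] Let $N\ge0$ satisfy $\|\bX\boxtimes\bX\|\le N(\bX)^2$ for all $\bX$, as the operator norm of any flattening does. If $N(\bB-\bA)\le1/K$, then $\nnz(\bB)\ge d^{k/2}K^2/16$.
\end{enumerate}
\end{proposition}

Part (ii) uses the maximally entangled test vector, as in \cite{HW}. Explicit failures of multiplicativity are known in quantum information \citep[see, e.g.,][]{SG}, but they do not concern the approximation of a given tensor.

Theorem~\ref{thm:main} rests on the following construction, which does not depend on $\bA$. Let $\bH$ be the adjacency tensor of the host, with multiplicities, and $\bH'$ that of its good edges.

\begin{theorem}\label{thm:host}
There is an absolute constant $C_1\ge1$ with the following property. Let $L$ and $p$ be primes and $n=Lp^2$, with $L\ge16\log n$ and $p\ge(2L)^8$. Put
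$$g=\Big\lfloor\frac{\log p}{8\log(2L)}\Big\rfloor,\qquad \Lambda=C_1L^{362/g}\log^2n .$$
In deterministic time $n^{O(1)}$ one can construct a host, with at most a fraction $p^{-1/2}$ of bad edges, such that
\begin{equation}\label{eq:a}
\|\bH-\sqrt L\,\bo^{\otimes3}\|\le10(L\log n)^{1/4}
\end{equation}
and, for all nonnegative vectors $u_1,u_2,u_3$,
\begin{align}
\bH'(u_1,u_2,u_3)&\le\Lambda\|u_1\|\|u_2\|\|u_3\|+L^{52}\mu(u_1)\mu(u_2)\mu(u_3),\label{eq:b}\\
\bH(u_1,u_2,\bo)&\le L^3p^{-1/2}\|u_1\|\|u_2\|+L^3\mu(u_1)\mu(u_2).\label{eq:c}
\end{align}
The bound \eqref{eq:c} also holds with $\bo$ in either of the other modes.
\end{theorem}

The bound \eqref{eq:a} is spectral, and its factor $L^{1/4}$ is the barrier. The essential statement is \eqref{eq:b}. It replaces $L^{1/4}$ by $L^{O(1/g)}$ as soon as one test vector has small $\ell_1$ norm, and it remains valid whichever good edges are kept and whichever signs they receive.

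\section{Hypergraph Expanders via Tensor Sketching}\label{sec:exp}

Consider a $k$-partite $k$-uniform hypergraph with $n$ vertices in each part, $m$ edges and adjacency tensor $\Xi$. Following \cite{FW}, its second eigenvalue is
$$\lambda=\|\Xi-mn^{-k/2}\,\bo^{\otimes k}\| .$$
The number of edges in any box $S_1\times\cdots\times S_k$ then differs from $m\prod_j(|S_j|/n)$ by at most $\lambda\prod_j|S_j|^{1/2}$. Mixing inequalities of this general kind are the basis of deterministic tensor completion \citep{HZ}.

Suppose that $k\ge3$ and $m=Kn^{k/2}$, with $K$ at most a small power of $n$. A random hypergraph of this density has $\lambda=O(1)$ \citep{LP}. On the other hand, by \eqref{eq:barrier} below, no multiplicative bound can certify $\lambda<\sqrt{K/2}$. Sparsifying the constant tensor comes close to the random value.

\begin{theorem}\label{thm:exp}
For every $k\ge3$ there are constants $c,C,d_0>0$ with the following property. Given $d\ge d_0$ and $1\le K\le d^c$, put $\Delta=CK^{C\log K/\log d}\log^{2k}d$. In deterministic time $d^{O(k)}$ one can construct a $k$-partite $k$-uniform hypergraph, possibly with repeated edges, with $n\in[2d,8d]$ vertices in each part and
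$$Kn^{k/2}\le m\le\Delta Kn^{k/2},\qquad\lambda\le\Delta .$$
\end{theorem}

Thus $\lambda$ is polylogarithmic for $K\le\exp(\sqrt{\log d})$. For $K=d^\kappa$ with $\kappa$ small and fixed it is $n^{O(\kappa^2)}$, whereas the barrier is $n^{\kappa/2}$.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection $C$ denotes constants depending on $k$ only. Put
$$\eta=10(\log n/L)^{1/4},\qquad W=R^k(n/d)^{k/2}.$$
Take $c=2^{-23}k^{-3}$ and $d\ge d_0(k)$. Bertrand's postulate gives $L\le2(K\log d)^{20k}$ and $2d\le n\le8d$. Hence $R\le d$, $1\le W\le CK^{2k}$, and
\begin{equation}\label{eq:par}
p\ge L^{2^{17}k^2},\qquad 2\Lambda\le L^{1/4},\qquad 2k\eta W^2\le\frac1{4K}.
\end{equation}
The first inequality follows from the choice of $c$. It gives $362/g\le1/16$, and hence the second. The third follows from $L^{1/4}\ge(K\log d)^{5k}$. In particular Theorem~\ref{thm:host} applies.

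We need two lemmas. The first handles spread test vectors and is proved in the Appendix.

\begin{lemma}\label{lem:round}
Given $\theta:\FF_p^3\to[-1,1]$, one can find in deterministic time $p^{O(1)}$ numbers $\xi(e)\in\{0,{\rm sgn}\,\theta(e)\}$ such that $\sum_e|\xi(e)|\le2\sum_e|\theta(e)|$ and
$$\Big|p^{-3}\sum_e\big(\xi(e)-\theta(e)\big)\prod_{j=1}^3\phi_j(b_j(e))\Big|\le2p^{-1/2048}$$
for all $\phi_1,\phi_2,\phi_3:\FF_p^2\to[-1,1]$.
\end{lemma}

The second carries Theorem~\ref{thm:host} over to order $k$. Let $\bT=\sum_\ff\mathbf e_\ff$, and let $\bT'$ be the same sum over good chains.

\begin{lemma}\label{lem:chain}
Under \eqref{eq:par}, at most a fraction $kp^{-1/2}$ of the chains are bad, and $\|\bT-\gamma\bo^{\otimes k}\|\le2k\eta\gamma$. Moreover, for nonnegative vectors of norm at most one,
$$\bT'(u_1,\ldots,u_k)\le(2\Lambda)^{k-2}+L^{53(k-2)}\min_j\mu(u_j).$$
\end{lemma}

\begin{proof}
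By regularity, each edge of a uniformly random chain is uniformly distributed. This gives the first claim.

The tensor $\bT$ is the contraction of $k-2$ copies of $\bH$ along a path. The spectral norm of such a contraction is at most the product of the norms, as one sees by contracting one factor at a time. Write each copy as $\sqrt L\,\bo^{\otimes3}$ plus an error, of norm at most $\eta\sqrt L$ by \eqref{eq:a}. Expanding gives the bound $\gamma((1+\eta)^{k-2}-1)\le2k\eta\gamma$.

For the last claim, call $\psi\ge0$ \emph{$(\lambda,m)$-dominated} if $\psi\le y+m\bo$ entrywise for some $y\ge0$ with $\|y\|\le\lambda$. This holds whenever $\langle\psi,u\rangle\le\lambda\|u\|+m\mu(u)$ for all $u\ge0$: take $y=u=(\psi-m\bo)_+$. Let $y_1,y_2\ge0$ have norm at most one. By \eqref{eq:b}, the vector $\bH'(\cdot,y_1,y_2)$ is $(\Lambda,L^{52})$-dominated. By \eqref{eq:c}, the vector $\bH'(\cdot,y_1,\bo)$ is $(L^3p^{-1/2},L^3)$-dominated. Both facts hold for any arrangement of the modes.

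Suppose now that $\psi_i$ is $(\lambda_i,m_i)$-dominated with $\lambda_i\le m_i$, for $i=1,2$. Expanding into four terms shows that $\bH'(\cdot,\psi_1,\psi_2)$ is
$$\big(\Lambda\lambda_1\lambda_2+3L^3p^{-1/2}m_1m_2,\ \ L^{53}m_1m_2\big)\text{-dominated}.$$
View $\bT'(u_1,\ldots,u_k)$ as a tree with $k-2$ nodes $\bH'$ and $k$ leaves, and contract it towards the leaf $j$. Each other leaf is $(1,1)$-dominated, and $3L^{3+53k}p^{-1/2}\le1$. By induction, a subtree with $h$ nodes yields a $((2\Lambda)^h,L^{53h})$-dominated vector. Pairing the final vector with $u_j$ finishes the proof.
\end{proof}

\paragraph*{Reduction to $\widetilde\bA$.}
The $(R+1)$th singular value of each matricization of $\bA$ is at most $R^{-1/2}$. Inserting the $k$ projections one at a time gives
$$\|\bA-\bA_0\|\le kR^{-1/2}\le1/(4K).$$
Since $\sum_im_{ji}\le2d\le n$, the matrices $\bQ_j$ exist. They have orthonormal columns and at most one nonzero entry in each row. Consequently
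$$\|\widehat\bA-\bA_0\|\le\|\tau\Xi-\widetilde\bA\|,\qquad\nnz(\widehat\bA)\le\nnz(\Xi).$$

Each row of $\bQ_j\bU_j$ has squared norm at most $R/d$. So $\widetilde\bA$ is a linear combination of $R^k$ tensor products of unit vectors whose entries are at most $\sqrt{R/d}$ in absolute value. The coefficients have $\ell_2$ norm at most one, and hence $\ell_1$ norm at most $R^{k/2}$. Therefore, for every $\bX$,
\begin{equation}\label{eq:W}
\begin{gathered}
\|\widetilde\bA\|_{\rm F}\le1,\qquad\max|\widetilde A|\le Wn^{-k/2},\\
\|\widetilde\bA\odot\bX\|\le Wn^{-k/2}\|\bX\|,\qquad|\langle\widetilde\bA,\bX\rangle|\le W\|\bX\|.
\end{gathered}
\end{equation}
Nothing else about $\widetilde\bA$ will be used. By \eqref{eq:par} and \eqref{eq:W},
$$|\theta(\ff)|\le2^{k+4}KW(2\Lambda/\sqrt L)^{k-2}\le CK^{2k+1}L^{-1/4}\le1,$$
so Lemma~\ref{lem:round} applies in Step 4. Put $\Theta=\sum_\ff\theta(\ff)\mathbf e_\ff$, summed over all chains. Then $\tau\Theta-\widetilde\bA=\gamma^{-1}n^{k/2}\,\widetilde\bA\odot(\bT-\gamma\bo^{\otimes k})$, and Lemma~\ref{lem:chain} gives
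\begin{equation}\label{eq:mix}
\|\tau\Theta-\widetilde\bA\|\le2k\eta W\le1/(4K).
\end{equation}

\paragraph*{Upper bound of $\|\tau\Xi-\widetilde\bA\|$.}
Let $u_1,\ldots,u_k$ be unit vectors and $M=L^{53k}$. Write $u_j=u_j^\flat+u_j^\sharp$, where $u_j^\sharp$ keeps the entries of absolute value above $M/\sqrt n$. Then $\mu(u_j^\sharp)\le1/M$. Expand $(\tau\Xi-\widetilde\bA)(u_1,\ldots,u_k)$ into $2^k$ terms.

Consider a term that contains some $u_j^\sharp$. Since $|\Xi|\le\bT'$ entrywise, Lemma~\ref{lem:chain} bounds the contribution of $\tau\Xi$ by $\tau((2\Lambda)^{k-2}+1)\le2^{-k-3}/K$. By \eqref{eq:W}, the contribution of $\widetilde\bA$ is at most $W/M\le2^{-k-3}/K$. All such terms together contribute at most $1/(4K)$.

In the remaining term, every vector has entries bounded by $M/\sqrt n$. Within a class, the first coordinate of the position is a function of $b_1(e)$, the second is a function of $b_2(e)$, and all the others are functions of $b_3(e)$. We apply Lemma~\ref{lem:round} in each class and bound the bad chains trivially. This gives
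$$|\tau(\Xi-\Theta)(u_1^\flat,\ldots,u_k^\flat)|\le\tau\gamma M^k\big(2p^{-1/2048}+kp^{-1/2}\big)\le\frac1{4K},$$
because $p^{1/2048}\ge L^{64k^2}$. Together with \eqref{eq:mix}, we obtain
\begin{equation}\label{eq:err}
\|\tau\Xi-\widetilde\bA\|\le3/(4K).
\end{equation}
Hence $\|\widehat\bA-\bA\|\le1/K$.

\paragraph*{Upper bound of $\nnz(\Xi)$.}
By \eqref{eq:par}, \eqref{eq:W} and \eqref{eq:mix},
$$\sum_\ff\theta(\ff)^2=\frac{n^{k/2}}{\gamma\tau^2}\langle\tau\Theta,\widetilde\bA\rangle\le\frac{n^{k/2}}{\gamma\tau^2}(1+2k\eta W^2)\le\frac{2n^{k/2}}{\gamma\tau^2}.$$
There are $\gamma n^{k/2}$ chains, so Cauchy--Schwarz gives $\nnz(\Xi)\le2\sum_\ff|\theta(\ff)|\le3n^{k/2}/\tau$. Also $g\ge\log d/(C\log L)$ and $\log L\le C(\log K+\log\log d)$. Therefore
\begin{equation}\label{eq:tau}
1/\tau\le CKL^{362k/g}\log^{2k}d\le CK^{1+C\log K/\log d}\log^{2k}d .
\end{equation}
Finally, there are at most $n^k$ chains, so every step takes time $d^{O(k)}$.\qed

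\subsection{Proof of Theorem~\ref{thm:host}}

In this subsection $C$ denotes absolute constants. We begin with the base hypergraph.

\begin{lemma}\label{lem:inc}
Fix two parts $i\ne j$ of $\calB$. For $u,v\ge0$,
\begin{equation}\label{eq:vinh}
\sum_eu(b_i(e))v(b_j(e))\le\|u\|_1\|v\|_1/p+\sqrt p\,\|u\|\|v\| .
\end{equation}
Given sets of sizes at most $t$ and $t'$ in these parts, where $t\le t'$, the number of edges meeting both is at most
$$\min\big\{t'+t\sqrt{t'},\ \ C\big((t')^{22/15}+(t')^2/p\big)\big\}.$$
\end{lemma}

\begin{proof}
Write $b_2(e)=(y,z_2)$ and $b_3(e)=(y_3,z_3)$. Any two vertices of an edge determine it. The conditions for two vertices to lie in an edge are, for the three pairs of parts,
$$z=yx+z_2,\qquad z-x^2=y_3x+z_3,\qquad z_3+2y_3^2=4y\,y_3+(z_2-2y^2).$$
After relabeling, each is the incidence relation between the points and the nonvertical lines of $\FF_p^2$. This graph is $p$-regular and its other singular values are $\sqrt p$ and $0$. That gives \eqref{eq:vinh}, which is the bound of \cite{V}. Two lines share at most one point, so Cauchy--Schwarz gives the bound $t'+t\sqrt{t'}$.

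By Theorem 3 of \cite{SdZ}, any $N$ points and $N$ lines in $\FF_p^2$ have $O(N^{22/15})$ incidences if $N^{11}\ll p^{15}$. This covers $t'\le p^{4/3}$. For $t'>p^{4/3}$, use \eqref{eq:vinh} and $\sqrt p\,t'\le(t')^{11/8}$.
\end{proof}

\paragraph*{The host.}
Let $V=\FF_L\times\FF_p^2$, and identify $\FF_L$ with $\{0,\ldots,L-1\}$. Call each set $\{a\}\times\FF_p^2$ a \emph{plane}. Define the shears $\sigma_h(a,\alpha,\beta)=(a,\alpha,\beta+h\alpha^2)$. Let $\mathcal G$ be the group of permutations
$$(a,\alpha,\beta)\mapsto(\lambda_1a+\kappa_1,\ \lambda_2\alpha+\kappa_2,\ \beta+\lambda_3\alpha+\kappa_3),\qquad\lambda_1\ne0,\ \lambda_2\ne0 .$$
It is transitive on $V$. It is also transitive on the set $\mathcal O$ of ordered pairs of vertices that differ in each of their first two coordinates.

We shall choose $\pi_J,\pi_J'\in\mathcal G$ for each \emph{color} $J\in\FF_L$. The edges of the host are the triples $f=(J,a,e)\in\FF_L^2\times\FF_p^3$, with vertices
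$$w_1(f)=\sigma_{2a}(J,b_1(e)),\quad w_2(f)=\sigma_J\pi_J(a,b_2(e)),\quad w_3(f)=\sigma_J\pi_J'(a,b_3(e)).$$
Each pair $(J,a)$ gives a copy of $\calB$, and every vertex has degree $Lp$. Summing \eqref{eq:vinh} over the $L^2$ copies and dividing by $\sqrt n$ proves \eqref{eq:c}.

A \emph{curve} is the graph, within one plane, of a polynomial in $\alpha$ of degree at most two. Distinct curves share at most two points. The shears ensure the following.
\begin{enumerate}
\item[(C1)] Fix $J$. For a vertex $s$ in part 2 or 3, the edges of color $J$ at $s$ are mapped bijectively by $w_1$ onto a curve in the plane $\{J\}\times\FF_p^2$. These $2n$ curves are distinct.
\item[(C2)] For a vertex $s$ in part 1 and $a\in\FF_L$, the edges $(J,a,e)$ at $s$ are mapped bijectively by $w_2$ onto a curve. Distinct pairs $(s,a)$ give distinct curves.
\end{enumerate}
For (C1), the polynomials are $2a\alpha^2+y\alpha+z_2$ and $(2a+1)\alpha^2+y_3\alpha+z_3$, and $2L<p$. For (C2), the curve is the image under $\sigma_J\pi_J$ of the line $\beta=z-x\alpha$ in the plane $\{a\}\times\FF_p^2$. Its quadratic coefficient is $J$, and $J$ together with the curve determines $a$, $x$ and $z$.

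\paragraph*{Links.}
We pair edges as in spectral refutation of random formulas \citep{CGL}. Take a left and a right copy of $V\times V$, and call their elements \emph{states}. A \emph{link} is an ordered pair $(f,f')$ of edges with $w_1(f)=w_1(f')$. It joins
$$\text{the left state }(w_2(f),w_3(f'))\quad\text{to the right state }(w_2(f'),w_3(f)).$$
Its two edges have the same color, which we call the color of the link. It is \emph{proper} if $f\ne f'$.

By (C1), each state lies on at most two links of each color. Hence the symmetric $n^2\times n^2$ matrix $\Gamma_J$ that counts links of color $J$ has $\|\Gamma_J\|\le2$. Expanding the square gives
\begin{equation}\label{eq:square}
\|\bH(\cdot,u,v)\|^2=\sum_J\langle u\otimes v,\Gamma_J(u\otimes v)\rangle .
\end{equation}

A proper link of color $J$ is a \emph{shortcut} if its ends are joined by a walk of at most $2g-1$ proper links of colors smaller than $J$. We mark an edge $f$ as bad if it is the first edge of a shortcut, or if the pair $(w_2(f),w_3(f))$ occurs in an edge of smaller color. Any two vertices then lie in at most one good edge.

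\paragraph*{Choice of the permutations.}
We treat the colors in increasing order, using conditional expectations with a matrix potential as in \cite{WX}. Suppose that the colors below $J$ are fixed, and let $\pi_J,\pi_J'$ be independent and uniform in $\mathcal G$. Let $Y_J$ be the number of bad edges of color $J$.

The expected number of proper links of color $J$ between two given states is at most $2/n$. To see this, fix $\pi_J'$. The states prescribe $w_3(f)$ and $w_3(f')$, which must be distinct, so (C1) leaves at most two candidates $(f,f')$. For each of them, $w_2(f)$ takes its prescribed value with probability $1/n$.

At most $n^2(2L)^{2g}\le n^2p^{1/4}$ pairs of states are joined by a walk of at most $2g-1$ earlier links. Also, each of the $Lp^3$ edges of color $J$ repeats an earlier pair $(w_2,w_3)$ with probability at most $L^2p^3/n^2$. Thus
$$\EE Y_J\le2np^{1/4}+n\le3np^{1/4}.$$

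Put $\bZ_J=\Gamma_J-\EE\Gamma_J$, $\zeta=(\log n/L)^{1/2}\le1/4$, and $\Phi_J={\rm tr}\cosh(\zeta\sum_{I<J}\bZ_I)$. Since $\|\bZ_J\|\le4$, we have $\|\EE\exp(\pm\zeta\bZ_J)\|\le\exp(16\zeta^2)$. The Golden--Thompson inequality then gives $\EE\Phi_{J+1}\le\exp(16\zeta^2)\Phi_J$. Among the at most $n^4$ pairs $(\pi_J,\pi_J')$ we choose one for which
$$\frac{\Phi_{J+1}}{\exp(16\zeta^2)\Phi_J}+\frac{Y_J}{3Lnp^{1/4}}\le1+\frac1L .$$
Such a pair exists by averaging, and it is found in time $n^{O(1)}$. It has $Y_J\le3(L+1)np^{1/4}\le np^{1/2}$, while there are $np$ edges of color $J$. So at most a fraction $p^{-1/2}$ of the edges are bad. Since $\Phi_0=n^2$, we end with $\Phi_L\le3n^{18}$, and hence
\begin{equation}\label{eq:dev}
\Big\|\sum_J\bZ_J\Big\|\le20\sqrt{L\log n}.
\end{equation}

\paragraph*{Upper bound of $\|\bH-\sqrt L\,\bo^{\otimes3}\|$.}
Let $u,v$ be unit vectors, one of which is orthogonal to $\bo$. Say it is $u$; the other case is identical. The quantity $\langle u\otimes v,(\EE\Gamma_J)(u\otimes v)\rangle$ is the sum, over the $n^2$ links of color $J$, of
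$$\EE\big[u(w_2(f))u(w_2(f'))\big]\cdot\EE\big[v(w_3(f))v(w_3(f'))\big].$$
By transitivity and Cauchy--Schwarz, each factor is at most $1/n$ in absolute value.

The edges at a vertex of part 1 share $x$ and are indexed by $(a,y)$. Put $\vartheta=1-(1-1/L)(1-1/p)\le2/L$. The links whose two edges agree in $a$ or in $y$ form a fraction $\vartheta$, so they contribute at most $\vartheta$.

For every other link, $(w_2(f),w_2(f'))$ is uniform on $\mathcal O$. The complement of $\mathcal O$ is a $\vartheta n$-regular graph on $V$, with loops, and $u$ sums to zero. Hence $|\sum_{(s,s')\in\mathcal O}u(s)u(s')|\le\vartheta n$, and the first factor is at most $\vartheta/((1-\vartheta)n)$ in absolute value. These links also contribute at most $\vartheta$.

By \eqref{eq:square} and \eqref{eq:dev},
$$\|\bH(\cdot,u,v)\|^2\le4+20\sqrt{L\log n}\le25\sqrt{L\log n}.$$
Regularity gives $\bH(\cdot,\bo,\bo)=\sqrt L\,\bo$. Now split arbitrary unit vectors $u,v$ into components parallel and orthogonal to $\bo$. Then
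$$(\bH-\sqrt L\,\bo^{\otimes3})(\cdot,u,v)=\bH(\cdot,u_\perp,v)+\bH(\cdot,u_\parallel,v_\perp),$$
which proves \eqref{eq:a}.

\paragraph*{Upper bound of the number of good edges in a box.}
We use the following form of the Moore bound, proved in the Appendix.

\begin{lemma}\label{lem:moore}
A set of proper links between $N$ left states and $N$ right states that contains no shortcut has at most $16gN^{1+1/g}$ elements.
\end{lemma}

Let $S_1,S_2,S_3\subset V$ be nonempty, with sizes $t_1,t_2,t_3$. Let $t\le t'\le t''$ be these sizes in order, and put $P=(t_1t_2t_3)^{1/2}$. We claim that the number $m$ of good edges in $S_1\times S_2\times S_3$ satisfies
\begin{equation}\label{eq:box}
m\le C\sqrt g\,L^{362/g}P+L^{52}n^{-3/2}t_1t_2t_3 .
\end{equation}
The following four cases cover all possibilities.

\emph{Case 1: $t>n/L^{17}$.} The total number of edges is $\sqrt L\,n^{3/2}$, which is at most the second term of \eqref{eq:box}.

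\emph{Case 2: $L^{180}\le t\le n/L^{17}$.} We apply Lemma~\ref{lem:inc} to each copy of $\calB$. If $t''\ge L^4t$, a copy contributes at most
$$t'+t\sqrt{t'}\le P\big(t^{-1/2}+(t/t'')^{1/2}\big)\le2L^{-2}P .$$
If $t''<L^4t$, then $L^{180}\le t''\le p^2/L^{12}$ and $(t'')^{3/2}\le L^4P$. A copy then contributes at most
$$C(t'')^{3/2}\big((t'')^{-1/30}+\sqrt{t''}/p\big)\le2CL^{-2}P .$$
There are $L^2$ copies, so $m\le CP$ in both situations.

\emph{Case 3: $t''\ge2L^2t^2$.} Choose $i$ with $t_i=t$. Put $j=1$ if $i\ne1$, and $j=2$ if $i=1$. By (C1) or (C2), $m$ is at most the number $I$ of incidences between $S_j$ and $Lt$ distinct curves. Cauchy--Schwarz gives $I^2/t_j\le I+2(Lt)^2$. Hence $m\le t_j+Lt\sqrt{2t_j}\le2t''$. Two vertices lie in at most one good edge, so also $m\le tt'$. Multiplying the two bounds gives $m\le\sqrt2\,P$.

\emph{Case 4: $t<L^{180}$ and $t''<2L^2t^2$.} Here $N=t_2t_3\le4L^{724}$. The proper links formed by pairs of the $m$ edges have both ends in $S_2\times S_3$, and none of them is a shortcut. By Cauchy--Schwarz over $S_1$, Lemma~\ref{lem:moore} and $m\le N$,
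$$m^2\le t_1\big(m+16gN^{1+1/g}\big)\le17gN^{1/g}P^2 .$$
This completes the proof of \eqref{eq:box}.

\paragraph*{From boxes to vectors.}
A vector $u\ge0$ equals $\int_0^\infty\mathbf 1_{\{u>s\}}\,ds$, and $\int_0^\infty|\{u>s\}|\,ds=\|u\|_1$. If $u_{(1)}\ge u_{(2)}\ge\cdots$ are its entries, then
$$\int_0^\infty|\{u>s\}|^{1/2}ds=\sum_iu_{(i)}(\sqrt i-\sqrt{i-1})\le\|u\|\sqrt{1+\log n}.$$
Integrating \eqref{eq:box} over the level sets of $u_1,u_2,u_3$, and using $g\le\log n$, gives \eqref{eq:b}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Suppose that $\|\bB-\bA\|\le1/K$. Testing with constant vectors shows that the entries of $\bB$ sum to at least $d^{k/2}/2$. Testing with basis vectors shows that each entry is at most $1/K+d^{-k/2}\le2/K$. This proves (i).

For (ii), test $\bX\boxtimes\bX$ with the vector $d^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$ in every mode. This gives $\|\bX\boxtimes\bX\|\ge d^{-k/2}\|\bX\|_{\rm F}^2$, and so
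\begin{equation}\label{eq:barrier}
N(\bX)\ge d^{-k/4}\|\bX\|_{\rm F}.
\end{equation}
Also $N(\bX)\ge\|\bX\|$, so the entries of $\bB$ again sum to at least $d^{k/2}/2$. Therefore
$$\frac{d^{k/2}}{2\sqrt{\nnz(\bB)}}\le\|\bB\|_{\rm F}\le1+\frac{d^{k/4}}K\le\frac{2d^{k/4}}K ,$$
which proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Run Steps 1 and 4 of Algorithm~\ref{alg} with $\widetilde\bA=\bo^{\otimes k}$, which satisfies \eqref{eq:W}. Since $\theta\ge0$, the tensor $\Xi$ is the adjacency tensor of a hypergraph. Testing \eqref{eq:err} with $\bo$ in every mode gives $|\tau mn^{-k/2}-1|\le3/(4K)$. Hence
$$\frac{n^{k/2}}{4\tau}\le m\le\frac{2n^{k/2}}\tau,\qquad\lambda\le\frac3{2K\tau}.$$
The result follows from $1/\tau\ge4K$ and \eqref{eq:tau}.\qed

\appendix
\section{Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:round}}

We eliminate the functions $\phi_j$ by repeated use of Cauchy--Schwarz, as in \cite{BNS} and the polynomial induction of \cite{Be}. Put $z_2=z-xy$, $y_3=x+y$ and $z_3=z_2-2x^2$. Each of
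$$(x,y,z),\qquad(x,y,z_2),\qquad(x,y_3,z_3)$$
is a system of coordinates on $\FF_p^3$. A \emph{flow} $(\rho^s)_{s\in\FF_p}$ is the group of translations along a fixed nonzero direction in one of these systems. If $|\phi|\le1$ and $\phi$ is invariant under the flow, then for every $F$,
\begin{equation}\label{eq:cs}
|\EE_eF(e)\phi(e)|^2\le\EE_e\big(\EE_sF(\rho^se)\big)^2=\EE_s\EE_eF(e)F(\rho^se).
\end{equation}
Flows in the same system commute. So if a factor of $F$ is invariant under another flow of that system, its two copies on the right are invariant as well.

Let $\chi:\FF_p^3\to\RR$. We apply \eqref{eq:cs} eleven times to $\EE_e\chi(e)\prod_j\phi_j(b_j(e))$, with flows $\rho_1,\ldots,\rho_{11}$ and parameters $s_1,\ldots,s_{11}$.

\emph{Step 1.} Use the direction $(1,0,0)$ in the system $(x,y,z_2)$. This removes $\phi_2$.

\emph{Steps 2 and 3.} There are now two copies of $\phi_1$, namely $\phi_1(x+h_1,z+h_1y)$ for $h_1\in\{0,s_1\}$. They are invariant along $(0,1,-h_1)$ in the system $(x,y,z)$. Use these two flows to remove them.

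\emph{Steps 4 to 11.} Steps 2 and 3 translate $(x,y,z)$ by vectors $(0,h_2,h_3)$ that depend only on $s_1,s_2,s_3$. Such a translation changes $z_2$ to $z_2+h_3-h_2x$. The eight copies of $\phi_3$ therefore have the form
$$\phi_3\big(y_3+h_1+h_2,\ \ z_3-(h_2+4h_1)x+h_3-2h_1^2\big).$$
Each is invariant along $(1,0,h_2+4h_1)$ in the system $(x,y_3,z_3)$. Use these eight flows to remove them.

The flow $\rho_i$ depends only on $s_1,\ldots,s_{i-1}$, and not on the functions $\phi_j$. Applying Jensen's inequality between the steps, we obtain
$$\Big|\EE_e\chi(e)\prod_j\phi_j(b_j(e))\Big|^{2048}\le\Psi(\chi):=\EE_{s,e}\prod_{\omega\in\{0,1\}^{11}}\chi\big(\rho_1^{\omega_1s_1}\cdots\rho_{11}^{\omega_{11}s_{11}}e\big).$$
In particular $\Psi\ge0$.

The points indexed by $\omega\ne\omega'$ coincide with probability at most $1/p$. To see this, let $i$ be the last index at which they differ, say with $\omega_i=1$. The point $e'$ obtained by applying the flows after the $i$th is uniform and independent of $s$. A coincidence means that $G(\rho_i^{s_i}e')=G'(e')$, for bijections $G,G'$ that depend only on $s_1,\ldots,s_{i-1}$. At most one value of $s_i$ satisfies this equation.

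We may assume that $\theta\ne0$. Independently for each $e$, let $\xi(e)={\rm sgn}\,\theta(e)$ with probability $|\theta(e)|$, and $\xi(e)=0$ otherwise. The variables $\chi(e)=\xi(e)-\theta(e)$ are independent, centered and bounded by one. A product over distinct points has mean zero, so $\EE\Psi(\chi)\le2^{21}/p$. Thus
$$2^{-21}p\,\Psi(\xi-\theta)+\frac{\sum_e|\xi(e)|}{\sum_e|\theta(e)|}$$
has mean at most two. It is a sum of $p^{O(1)}$ terms, each depending on at most $2048$ of the variables. Its conditional expectations can therefore be computed in time $p^{O(1)}$. Fixing the variables one at a time, we find $\xi$ for which it is at most two. Both summands are nonnegative, so $\sum_e|\xi(e)|\le2\sum_e|\theta(e)|$ and $\Psi(\xi-\theta)\le2^{22}/p$.\qed

\subsection{Proof of Lemma~\ref{lem:moore}}

We count increasing walks, combining the argument for the theorem of \cite{GK} with random sampling, as is done for graph spanners \citep[see, e.g.,][]{BDR}.

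The links of one color form a bipartite multigraph of maximum degree two, and hence a union of two matchings. Keep the larger matching in each color. Let $m$ be the number of links kept, which is at least half of the total. Call a walk \emph{increasing} if its colors strictly increase.

There is at most one increasing walk of length $g$ from one given state to another. Suppose there were two. If their last colors agree, then so do their last links, and we delete that link from both. Continuing, we reach two increasing walks with the same ends, the same length $i\in[1,g]$, and different last colors. The last link with the larger color has its ends joined by a walk of $2i-1$ links of smaller colors. It is a shortcut, which is a contradiction. Hence there are at most $4N^2$ increasing walks of length $g$.

On the other hand, any $gN$ of the kept links contain such a walk. Place a token on each of the $2N$ states. For each color in increasing order, exchange the tokens at the two ends of every link of that color. The tokens make $2gN$ moves in all, so one of them makes at least $g$. By repeatedly deleting a link from such a walk, we see that any $m'$ kept links contain at least $m'-gN$ increasing walks of length $g$.

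If $m\le2gN$ we are done. Otherwise retain each link independently with probability $q=2gN/m$. Taking expectations gives $4N^2q^g\ge qm-gN=gN$. Therefore $m\le2gN(4N)^{1/g}\le8gN^{1+1/g}$.\qed

\end{document}
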